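# Policy Graphs Can Be Exponential in the Covering Number of a Partitioned Continuous-state POMDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Liu compare the beliefs of a continuous-state POMDP through a partitioning on whose cells the optimal α-functions are nearly constant. Under their conditions, the optimal value can be approximated in time O(hC²), where h is the effective horizon and C is a covering number. We ask how large a near-optimal policy graph must be. Under the usual ℓ₁ metric, O(hC) nodes suffice. Under the partition metric, with C covering all reachable beliefs, we show that the worst case is $2^{\Theta(C)}$ nodes when the partitioning and the cover are exact. At Zhang and Liu's tolerances, $h^{O(C)}$ nodes suffice. This is tight for horizons between a polynomial and an exponential in C, when the α-functions may represent the optimal value approximately. If only the search space of an inadmissible heuristic is covered, no bound in terms of C holds: $\exp(\Omega(h/\log^2h))$ nodes can be necessary at covering number one.

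**Keywords:** POMDP; Continuous-state Space; Covering Number; Finite-state Controller

## 1. INTRODUCTION

In discrete POMDPs, a small covering number of the reachable beliefs makes the optimal value cheap to approximate [4, 13]. It also gives a small policy. The search in [4] stores at most C beliefs at each of h depths. Since every α-function is Lipschitz in the ℓ₁ metric, these beliefs can serve as the nodes of a near-optimal policy graph.

Motivated by [3], Zhang and Liu [14] carried the value bound over to continuous states. They partition the state space so that the *optimal* α-functions vary little within a cell, and they compare beliefs by their cell masses. They also remark that a near-optimal policy remains computable under an inadmissible heuristic. The size of that policy seems not to have been examined. It matters because point-based solvers [3, 7] implicitly build a policy graph, one node per backup.

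The discrete argument does not carry over, since beliefs with equal cell masses can have successors with different cell masses. An agent can afford to forget everything but the cell masses at any one time, yet may be unable to do so at all times. We determine the cost of this difference.

| What is covered by C balls | Worst-case number of nodes |
|---|---|
| Reachable beliefs, ℓ₁ metric (from [4]) | $O(hC)$ |
| Reachable beliefs, exact partitioning, radius 0 | $2^{\Theta(C)}$ (Theorems 1, 2) |
| Reachable beliefs, tolerances of [14] | $h^{O(C)}$, tight in the range of Theorem 3 |
| Search space of an inadmissible heuristic | $\exp(\Omega(h/\log^2h))$ already at $C=1$ (Theorem 2) |

The same bounds hold for the number of α-functions in a uniformly improvable lower bound. Hence solvers that build their lower bound by backups cannot in general attain the running time of [14].

Value-directed compression [8] and approximate information states [12] avoid the difficulty by requiring a summary that can be updated recursively. Kutay et al. [6] bound the loss of finite-memory controllers from below by applying Fano's inequality at each time separately. On our examples, that bound vanishes once C nodes are allowed.

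Our proofs use the subset construction for games of imperfect information [10] and the standard lower bound for the index problem (see [5]). The sharp lower bound hides one biased coin among many, as in [11], and adapts the multiscale information argument of Braverman, Garg and Woodruff [2]; see also [1]. We need a version for polynomially small error, and we prove it in full.

## 2. DEFINITIONS

A POMDP has a Borel state space $S$ and finite sets $A$ and $Z$ of actions and observations. Rewards satisfy $|R|\le R_{\max}$, and the discount factor is $\gamma\in[1/2,1)$. Put $W=R_{\max}/(1-\gamma)$. We specify the next state and the observation jointly. Appending the last observation to the state recovers the usual form.

Beliefs are probability measures on $S$, and $b^{a,z}$ is the Bayesian update of $b$. We write $\mathcal R(b_0)$ for the beliefs reachable from $b_0$, and $\mathcal R^*(b_0)$ for those reachable using only optimal actions.

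A *plan* maps observation sequences to actions. Its α-function gives its expected discounted reward from each state, and $V^*(b)=\max_\alpha\alpha\cdot b$. We regard each α-function as carrying its plan. Its regret at $b$ is $\Delta_\alpha(b)=V^*(b)-\alpha\cdot b\in[0,2W]$. If $\alpha$ starts with action $a$ and continues with $\alpha_z$ after observation $z$, then

$$\Delta_\alpha(b)=V^*(b)-Q^*(b,a)+\gamma\sum_z\Pr(z\mid b,a)\,\Delta_{\alpha_z}(b^{a,z}).\tag{1}$$

**Definition 1.** *A finite measurable partition $\mathcal K$ of $S$ is a μ-partitioning if there is a set $\Gamma^*$ of α-functions such that*

1. *every $\alpha\in\Gamma^*$ varies by at most $\mu$ on each cell;*
2. *for every belief $b$, some $\alpha\in\Gamma^*$ has $\Delta_\alpha(b)\le\mu$.*

In [14], $\Gamma^*$ represents $V^*$ approximately, with unspecified accuracy. We set that accuracy to $\mu$, so the representation is exact when $\mu=0$.

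**Definition 2.** *The type of a belief $b$ is $\phi(b)=(b(K))_{K\in\mathcal K}$, and $d_p(b,b')=\|\phi(b)-\phi(b')\|_p$. A δ-cover of a set of beliefs is a set of beliefs whose $d_p$-balls of radius δ contain it.*

A set with $C$ types has covering number at most $C$ for every radius and every $p$. Our lower bounds count types, so they apply to all these metrics.

Let $\rho_p$ be $1$ for $p=1$, $\sqrt{|\mathcal K|}$ for $1<p\le2$, and $|\mathcal K|$ for $p>2$. Then $d_1\le\rho_pd_p$. For $0<\epsilon\le W$, the parameters of [14, Theorem 1] are

$$h=\Big\lceil\log_\gamma\frac{\epsilon}{3W}\Big\rceil,\qquad \mu_0=\frac{(1-\gamma)\epsilon}{6\gamma},\qquad \delta=\frac{2\mu_0}{\rho_pW}.\tag{2}$$

That theorem assumes $\mu\le\mu_0$ and uses covers of radius $\delta/2$.

Given a heuristic $y$, let $Q_y(b,a)=R(b,a)+\gamma\sum_z\Pr(z\mid b,a)\,y(b^{a,z})$. Let $\mathcal R^y(b_0)$ be the set of beliefs reachable through actions with $Q_y(b,a)\ge V^*(b)$. It contains the search space $\mathcal R^{y,U}_{f,L}(b_0)$ of [14] for every lower heuristic $f$. If $y$ is admissible, meaning $y\ge V^*$, it also contains $\mathcal R^*(b_0)$.

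**Definition 3.** *A controller, or policy graph, has finitely many nodes. It chooses an action from its current node, and the next node from the current node, action and observation. It is ε-optimal if its value at $b_0$ is at least $V^*(b_0)-\epsilon$.*

Our upper bounds give deterministic, stationary controllers. Our lower bounds allow random and time-dependent choices. Such a controller is a mixture of deterministic time-dependent controllers on the same nodes, so it suffices to prove the lower bounds for those. Entropy $\mathrm{Ent}$ and mutual information $I$ are measured in nats.

## 3. COMPLEXITY RESULTS

### 3.1 Upper bounds

We first thin out $\Gamma^*$ while nearly preserving regret in ratio.

**Lemma 1.** *Let $\mathcal K$ be a μ-partitioning with $\mu\le\mu_0$, and let $\mathcal R(b_0)$ have a $\delta/2$-cover of size $C$. Put $\theta=1/(7h)$. There is a map $\alpha\mapsto[\alpha]$ from $\Gamma^*$ onto a subset of size at most $\big(1+8h\ln(1+2W/\mu_0)\big)^C$ such that*

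$$\Delta_{[\alpha]}(b)\le(1+\theta)\big(\Delta_\alpha(b)+10\mu_0\big)\qquad\text{for all }b\in\mathcal R(b_0).$$

*Proof.* Give $\alpha$ the signature $\big(\lfloor\log_{1+\theta}(1+\Delta_\alpha(c)/\mu_0)\rfloor\big)_c$, where $c$ ranges over the cover. Let $[\alpha]$ be a fixed member of $\Gamma^*$ with the same signature. The size bound follows from $\ln(1+\theta)\ge1/(8h)$. At each center $c$,

$$\Delta_{[\alpha]}(c)\le(1+\theta)\Delta_\alpha(c)+\theta\mu_0 .$$

Every reachable $b$ has a center $c$ with $d_1(b,c)\le\mu_0/W$. Each $\alpha\in\Gamma^*$ is within $\mu/2$ of a cellwise constant function bounded by $W$, so $|\alpha\cdot b-\alpha\cdot c|\le2\mu_0$. Therefore $|V^*(b)-V^*(c)|\le3\mu_0$ and $|\Delta_\alpha(b)-\Delta_\alpha(c)|\le5\mu_0$. Apply the last inequality to both $\alpha$ and $[\alpha]$. ∎

**Theorem 1.**

*(a) If $\mathcal K$ is a 0-partitioning and $\mathcal R^*(b_0)$ has at most $C$ types, there is an optimal controller with at most $2^C$ nodes.*

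*(b) Under the assumptions of Lemma 1, there is a $3\epsilon$-optimal controller with at most*

$$1+h\big(1+8h\ln(1+2W/\mu_0)\big)^C=h^{O(C)}$$

*nodes.*

*Proof of (a).* For $\alpha\in\Gamma^*$, the regret $\Delta_\alpha(b)$ depends only on $\phi(b)$. Call a nonempty set $F\subseteq\phi(\mathcal R^*(b_0))$ *feasible* if some $\alpha^F\in\Gamma^*$ has zero regret on every type in $F$. The nodes are the feasible sets, and the initial node is $\{\phi(b_0)\}$. Node $F$ plays the first action $a$ of $\alpha^F$. On observing $z$ it moves to

$$F'=\{\phi(b^{a,z}):b\in\mathcal R^*(b_0),\ \phi(b)\in F,\ \Pr(z\mid b,a)>0\}.$$

If $F'$ is empty, this edge is never used.

We check that a nonempty $F'$ is feasible. By (1), for each $b$ above, $a$ is optimal at $b$ and $\alpha^F_z$ is optimal at $b^{a,z}$. In particular, $b^{a,z}\in\mathcal R^*(b_0)$. Choose one such successor of each type, and let $\alpha'\in\Gamma^*$ be optimal at their average. The average regret of $\alpha'$ over these successors is at most that of $\alpha^F_z$, which is zero. So $\alpha'$ has zero regret on all of $F'$.

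By induction, the true belief lies in $\mathcal R^*(b_0)$ and its type belongs to the current node. Thus every action played is optimal.

*Proof of (b).* We build layers $0,\dots,h$ in order. Each node is labelled by an α-function and plays its first action. The root is labelled by a plan that is optimal at $b_0$. Each later layer has one node per representative from Lemma 1. Nodes in layer $h$ loop to themselves.

Let $b_t$ be the true belief and $\alpha^t$ the current label at time $t$. Their joint law is determined by the edges already built. For each pair $(\alpha,z)$ of positive probability, put

$$\bar b=\mathbf E[b_{t+1}\mid\alpha^t=\alpha,\ z_{t+1}=z].$$

Choose $\alpha^+\in\Gamma^*$ with $\Delta_{\alpha^+}(\bar b)\le\mu$, and direct the edge to $[\alpha^+]$. The remaining edges are arbitrary.

Write $e_t=\mathbf E\,\Delta_{\alpha^t}(b_t)$ and $g_t=\mathbf E[V^*(b_t)-Q^*(b_t,a_t)]$. Both are nonnegative, and $e_0=0$. Since $\alpha^+\cdot\bar b\ge\alpha_z\cdot\bar b-\mu$, replacing $\alpha_z$ by $\alpha^+$ raises the conditional expected regret by at most $\mu$. So (1) and Lemma 1 give

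$$e_{t+1}\le(1+\theta)\Big(\frac{e_t-g_t}{\gamma}+11\mu_0\Big).$$

With $\tilde\gamma=\gamma/(1+\theta)$, this reads $g_t\le e_t-\tilde\gamma e_{t+1}+11\gamma\mu_0$. Multiplying by $\tilde\gamma^t$ and summing gives $\sum_{t<h}\tilde\gamma^tg_t\le11\epsilon/6$. As $(1+\theta)^h\le e^{1/7}<7/6$, the controller loses at most

$$\sum_{t<h}\gamma^tg_t+2W\gamma^h\le\frac{77}{36}\epsilon+\frac23\epsilon<3\epsilon .$$

Finally, (2) and $\gamma\ge1/2$ give $h\ge2$, $1/(1-\gamma)\le2h$ and $3W/\epsilon\le2^h$. Hence $\ln(1+2W/\mu_0)=O(h)$. ∎

### 3.2 Hiding the initial state

Both lower bounds begin with a task that is easy when its initial state is known, and that needs much memory otherwise. We reveal the initial state in a form that a small controller cannot retain. This leaves few reachable types while giving such a controller almost no help.

**Definition 4.** *A quiz is an uncontrolled process on a finite set $\mathcal X$ with an absorbing state $\bot$ and $2^q$ start states other than $\bot$. Each step emits an observation whose law depends on the current state. The state and this observation determine the next state. Some states are exams. An exam carries a sign, which the agent must play while in that state, and is followed by $\bot$.*

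A quiz is *η-solvable* if a single plan errs with probability at most $\eta$ from every start state. Let $\mathrm{err}(m,T)$ be the least probability that an $m$-node controller errs by time $T$, from a uniformly random start. Random guessing shows that $\mathrm{err}(m,T)\le1/2$.

**Lemma 2.** *Take an η-solvable quiz, a power of two $N$, and $\ell=Nq+\log_2N$. For any $\gamma$, there is a POMDP on a bounded interval, with $R_{\max}=1$, four actions and three more observations than the quiz, such that:*

1. *it has an η-partitioning with $|\mathcal X|$ cells, and every reachable belief is uniform on an interval inside one cell;*
2. *for every $T$, every $m$-node controller loses at least*
$$\gamma^{\ell+1+T}\Big(\mathrm{err}(m,T)-\sqrt{\frac{\ln m}{2N}}\Big);$$
3. *for every $\zeta>0$, there is a linear heuristic $y\ge V^*-\zeta$ for which $\mathcal R^y(b_0)$ has one type.*

*Proof.* The actions are $\{\pm1\}\times\{\text{stop},\text{pass}\}$, and the new observations are $0$, $1$ and *go*. The *key states* are the points $t+u$ with $t\in\{0,\dots,\ell\}$ and $u\in[0,1)$. Each quiz state is represented by a further unit interval, entered uniformly. The belief $b_0$ is uniform on $[0,1)$.

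At a key state with $t<\ell$, a fair bit $v$ is shown and the state moves to $t+1+(u+v)/2$. At $t=\ell$, the first $\ell$ binary digits of $u$ are therefore the bits shown, in reverse order. Read them, in order of arrival, as $q$-bit blocks $\xi_1,\dots,\xi_N$ followed by an address $i$. The agent now has two choices.

- If it passes, *go* is shown and the quiz begins in the start state encoded by $\xi_i$.
- If it stops, its sign is scored against the first bit of $\xi_i$, and the state moves to $\bot$ with a fixed observation.

Inside the quiz, only the sign of an action matters. A wrong sign, at an exam or on stopping, earns $-1$. All other rewards are $0$.

*Part 1.* Put all key states and $\bot$ in one cell, and give every other quiz state its own cell. The bits shown determine the start state, and later observations determine the later quiz states. So reachable beliefs have the stated form, and $V^*=0$ on all of them.

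Given any plan $\sigma$, define a plan $\hat\sigma$ that always passes. Its first sign is that of $\sigma$. If the first observation belongs to the quiz, it continues with the signs of $\sigma$. Otherwise it runs the η-solving plan as soon as *go* has appeared.

On each quiz interval, $\alpha_{\hat\sigma}$ is constant and equal to $\alpha_\sigma$. On the large cell, $\alpha_{\hat\sigma}\in[-\eta,0]$ and $\alpha_\sigma\le0$. Hence $\alpha_{\hat\sigma}\ge\alpha_\sigma-\eta$ everywhere, and $\Gamma^*=\{\alpha_{\hat\sigma}\}$ satisfies Definition 1.

*Part 2.* Let $M_t$ be the node of a deterministic controller after $t$ observations. The node $M_\ell$ is a function of $(M_{Nq},i)$. The blocks are independent, so

$$I(\xi_i;M_\ell)\le I(\xi_i;M_{Nq},i)=\frac1N\sum_{k=1}^NI(\xi_k;M_{Nq})\le\frac{\ln m}{N}.$$

By Pinsker's inequality, the law of $(\xi_i,M_\ell)$ is within total variation $\sqrt{\ln m/(2N)}$ of the product of its marginals. Under the product law, a node that stops errs with probability $1/2$. A node that passes errs by quiz time $T$ with probability at least $\mathrm{err}(m,T)$. Either error costs at least $\gamma^{\ell+1+T}$, while $V^*(b_0)=0$.

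*Part 3.* Let $y(b)$ be $-\zeta$ times the mass of $b$ outside the large cell. Since $V^*\le0$, we have $y\ge V^*-\zeta$. At a reachable belief with $t=\ell$, passing has $Q_y=-\gamma\zeta<0=V^*$ and is pruned. So the search never leaves the large cell. ∎

**Theorem 2.** *Let $n\ge2$ be a power of two and $\epsilon=1/25$. There is a POMDP on an interval, with four actions, five observations, $R_{\max}=1$, $h=\Theta(n\log^2n)$ and a 0-partitioning, such that:*

1. *$\mathcal R(b_0)$ has at most $3n+3$ types;*
2. *for every $\zeta>0$, some linear heuristic $y\ge V^*-\zeta$ has a search space of covering number one;*
3. *every $3\epsilon$-optimal controller has more than $e^{n/32}$ nodes.*

*Proof.* The quiz shows independent fair signs $Y_1,Y_2,\dots$. From start state $j\in\{1,\dots,n\}$, it counts down $j$ steps and stores $Y_j$. It then counts down $n$ more steps and holds an exam with sign $Y_j$. This takes $n$ waiting states, $2(n+1)$ holding states and $\bot$. Repeating the sign seen $n$ steps earlier never errs, so the quiz is 0-solvable.

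The answer at time $n+j$ is a function of $M_n$ and of $Y_{n+1},\dots,Y_{2n}$. These later signs are independent of $(Y_j,M_n)$. Since $\sum_{j\le n}I(Y_j;M_n)\le\ln m$, Pinsker's inequality and concavity give

$$\mathrm{err}(m,2n)\ge\frac12-\sqrt{\frac{\ln m}{2n}} .$$

Apply Lemma 2 with $N=n$, $T=2n$ and $\gamma=1-1/(2(\ell+1+T))$. Then $\gamma^{\ell+1+T}\ge1/2$, and (2) gives the stated $h$. If $\ln m\le n/32$, the loss is at least $\frac12(\frac12-\frac18-\frac18)=\frac18>3\epsilon$. ∎

Here every α-function is pointwise dominated by a member of $\Gamma^*$. So every undominated α-function is constant on the cells, and the example does not rely on a special choice of $\Gamma^*$.

### 3.3 The horizon is needed in the base

To match Theorem 1(b), we use a quiz with $O(n)$ states that forces a controller to keep about $n$ counters.

Let $n$ and $H$ be powers of two with $n^8\le H\le e^{n/10}$. Put

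$$\beta=\frac1H,\qquad L=\ln H,\qquad\lambda=\frac1{1+40H^2L},\qquad T=\Big\lceil\frac{8n}\lambda\Big\rceil\le330\,nH^2L .$$

The states are $\bot$ and the pairs $(j,x)$ with $0\le j\le2n$ and $x=\pm1$. The start states are those with $j>n$. State $(0,x)$ is an exam with sign $x$. In a state $(j,x)$ with $j\ge1$:

- with probability $\lambda$, the quiz shows *tick* and moves to $(j-1,x)$;
- otherwise it stays and shows a *sample* $(i,Y)$. Here $i$ is uniform on $\{1,\dots,2n\}$, and the sign $Y$ has mean $\beta x$ if $i=j$ and mean $0$ otherwise.

Exams and $\bot$ show *tick*. The *label* of a sample is $i$ plus the number of earlier ticks. From start state $(j,x)$, the biased samples are exactly those labelled $j$, and the exam follows the $j$-th tick.

**Lemma 3.** *This quiz is $H^{-5}$-solvable. There are absolute constants $c>0$ and $n_0$ such that $\mathrm{err}(m,T)\ge H^{-1/4}$ whenever $n\ge n_0$ and $m\le H^{cn}$.*

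*Proof.* After the $j$-th tick, play the sign of the sum of the samples labelled $j$. Suppose that the start state is $(j,x)$ and that there are $k$ such samples. By the Chernoff bound, the error probability is at most $(1-\beta^2)^{k/2}\le(1-\beta^2/2)^k$. The number $k$ is a sum of $j>n$ independent geometric variables with mean $g=(1-\lambda)/(2n\lambda)=20H^2L/n$. Using $10L/n\le1$, the error probability is at most

$$(1+g\beta^2/2)^{-n}=(1+10L/n)^{-n}\le H^{-5}.$$

For the lower bound, set $B=5\cdot10^4$ and $c=1/(6B\ln B)$. Fix a deterministic controller with $\ln m\le cnL$. Put $w_r=B^r\lceil\sqrt H\rceil$, and let $D$ be the largest $r$ with $w_r\le H/2$. For large $n$, we have $D\ge L/(3\ln B)$.

*Step 1: fix the schedule.* Draw the ticks and the indices $i$ for times $1,\dots,T$ in advance, independently of the start state. Only labels in $\{n+1,\dots,2n\}$ are considered below. Call this schedule *good* if

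- it has at least $2n$ ticks, and
- for $1\le r\le D$, no window of length $w_r$ contains more than $w_r/n$ samples with the same label.

The first condition fails with probability at most $1/4$, by Markov's inequality. Given the ticks, times receive a fixed label independently, each with probability at most $1/(2n)$. So the second condition fails with probability at most $2TDn\exp(-\sqrt H/(6n))=o(1)$. The schedule is thus good with probability at least $1/2$. Fix a good schedule.

Feed the controller this schedule with independent signs $Y_t$, ignoring the signs at ticks. Under $P_0$, all signs are fair. Under $P_{j,x}$, those labelled $j$ have mean $\beta x$ and the others are fair. Up to the time $t_j$ of the $j$-th tick, $P_{j,x}$ is the true law from start state $(j,x)$.

Extend time to all integers, with no labels and no change of node outside $[1,T]$. Expectations, entropies and mutual informations below are taken under $P_0$. For a window $U=(s,t]$, let $S_{U,j}$ be the sum of its signs labelled $j$. Define

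$$G_j(U)=\mathbf E\big[\mathbf E[S_{U,j}\mid M_s,M_t]^2\big],\qquad G(U)=\sum_jG_j(U).$$

*Step 2: find a scale at which little is retained.* Let $U=(s,t]$ have length $w_r$, where $1\le r\le D$. Split it into its last $w_{r-1}$ times $U''$ and the remainder $U'$. Write $E_r(t)=\mathrm{Ent}(M_t\mid M_{t-w_r})$. The pair $(M_s,Y_{U'})$ determines $M_{t-w_{r-1}}$ and is independent of $Y_{U''}$. Therefore

$$I(Y_{U'};M_t\mid M_s)=E_r(t)-E_{r-1}(t).$$

Given $M_s$, the signs in $U'$ are independent and fair. A sign with mean $v$ has divergence at least $v^2/2$ from a fair sign. It follows that

$$\sum_{u\in U'}\mathbf E\big[\mathbf E[Y_u\mid M_s,M_t]^2\big]\le2\big(E_r(t)-E_{r-1}(t)\big).$$

Each $S_{U',j}$ has at most $w_r/n$ terms, and $\sum_j\mathbf E\,S_{U'',j}^2\le w_r/B$. The Cauchy–Schwarz inequality and $(v+v')^2\le2v^2+2v'^2$ now give

$$\frac{G(U)}{w_r}\le\frac4n\big(E_r(t)-E_{r-1}(t)\big)+\frac2B .$$

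For fixed $t$, the entropies telescope over $r=1,\dots,D$. So the average over $r$ of the left side is at most $4\ln m/(nD)+2/B\le4/B$. Moreover, $G(U)=0$ unless $1\le t\le2T$.

Choose $r$ uniformly, and tile the integers by windows of length $w_r$ with a uniform offset. The expected sum of $G$ over the tiles is at most $2T\cdot4/B$. We can therefore fix a tiling with

$$\sum_UG(U)\le\frac{8T}B.\tag{3}$$

*Step 3: bound the evidence gained in one tile.* Let a tile $U=(s,t]$ contain $k=k_{U,j}\le H/2$ samples labelled $j$. The likelihood ratio of its signs is $\Lambda=\prod(1+\beta xY_u)$, with the product over those samples. Note that $\Lambda\ge(1-\beta)^k\ge1/2$.

Given $M_s$, the law of $M_t$ under $P_{j,x}$ has density $\bar\Lambda=\mathbf E[\Lambda\mid M_s,M_t]$ with respect to its law under $P_0$. We have $\mathbf E\bar\Lambda=1$, and $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. So the conditional divergence of $P_0$ from $P_{j,x}$ for this transition is

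$$\mathbf E[-\ln\bar\Lambda]\le\mathbf E(\bar\Lambda-1)^2 .$$

By orthogonality of products of signs,

$$\mathbf E(\Lambda-1-\beta xS_{U,j})^2=(1+\beta^2)^k-1-k\beta^2\le k^2\beta^4\le k\beta^3/2 .$$

The conditional divergence is thus at most $2\beta^2G_j(U)+k_{U,j}\beta^3$.

*Step 4: add up the evidence.* The nodes at the ends of tiles form a Markov chain under both laws. The node $M_{t_j}$ is determined by the last such node and at most $H/2$ further signs. These signs contribute divergence at most $\beta^2H/2\le1$. By the chain rule and data processing, for either $x$,

$$\mathrm{KL}\big(P_0(M_{t_j})\,\|\,P_{j,x}(M_{t_j})\big)\le\kappa_j:=1+\sum_U\big(2\beta^2G_j(U)+k_{U,j}\beta^3\big).$$

By (3), for large $n$,

$$\frac1n\sum_j\kappa_j\le1+\frac{\beta^2T}n\Big(\frac{16}B+\beta\Big)\le2+0.11L .$$

For each $j$, choose $x$ so that the controller answers $-x$ at time $t_j$ with $P_0$-probability at least $1/2$. Let $\pi$ be the probability of this answer under $P_{j,x}$, where it is wrong. Data processing gives $\kappa_j\ge\frac12\ln(1/\pi)-\ln2$, that is, $\pi\ge e^{-2\kappa_j}/4$.

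Average over $x$, over $j$ using Jensen's inequality, and over the schedule. For large $n$, this gives

$$\mathrm{err}(m,T)\ge\tfrac1{16}e^{-4}H^{-0.22}\ge H^{-1/4}.\qquad∎$$

**Theorem 3.** *There are absolute constants $c'>0$ and $n_1$ with the following property. Let $n\ge n_1$ and $H$ be powers of two with $n^8\le H\le e^{n/10}$. Put $C=4n+3$, $\epsilon=1/H$ and $\gamma=1-H^{-3}$. There is a POMDP on an interval, with four actions, $C+1$ observations and $R_{\max}=1$, such that:*

1. *it has a μ-partitioning with $C$ cells and $\mu<\mu_0$;*
2. *$\mathcal R(b_0)$ has at most $C$ types, and $H^3\le h\le H^4$;*
3. *every $3\epsilon$-optimal controller has more than $h^{c'C}$ nodes.*

*Proof.* Apply Lemma 2 to the quiz of Lemma 3, with $N=H$. Then $\mu=H^{-5}<\mu_0$, and (2) gives $h=\Theta(H^3L)$. For large $n$ we have $\ell+1+T\le H^3/2$, so $\gamma^{\ell+1+T}\ge1/2$. A controller with at most $H^{cn}$ nodes therefore loses at least

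$$\frac12\Big(H^{-1/4}-\sqrt{\frac{cnL}{2H}}\Big)>\frac3H,$$

where we used $n\le H^{1/8}$. Since $h\le H^4$ and $C\le5n$, we may take $c'=c/20$. ∎

### 3.4 Consequences for point-based solvers

The lower bound $V^L$ in [14] is assumed to be *uniformly improvable*: a Bellman update does not decrease it at any belief. A convex-combination argument of Poupart and Boutilier [9] turns such a bound into a controller.

**Corollary 1.** *Let $V^L(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$ be uniformly improvable, where $\Gamma$ is a finite set of bounded measurable functions. Suppose that $V^L(b_0)\ge V^*(b_0)-3\epsilon$. Then $|\Gamma|>e^{n/32}$ for the POMDP of Theorem 2, and $|\Gamma|>h^{c'C}$ for that of Theorem 3. Conversely, under the assumptions of Theorem 1, such a set exists within the size bounds stated there.*

*Proof.* A backup of $\Gamma$ is a function $\psi(s)=R(s,a)+\gamma\,\mathbf E[\alpha_z(s')\mid s,a]$, with $a\in A$ and each $\alpha_z\in\Gamma$. There are finitely many backups.

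Fix $\alpha\in\Gamma$. As $b$ varies, the vectors $((\psi-\alpha)\cdot b)_\psi$ form a convex set. By uniform improvability, this set misses the open negative orthant. Separation yields a mixture of backups that dominates $\alpha$ pointwise.

Let node $\alpha$ draw its action and successors from this mixture. The node values of the resulting controller are the fixed point of a monotone contraction, for which the family $\Gamma$ is a subsolution. So they dominate $\Gamma$. Started at its best node, the controller is $3\epsilon$-optimal, and Theorems 2 and 3 apply.

For the converse, the node values of a stationary deterministic controller are backups of one another. They therefore form a uniformly improvable set. ∎

These results have three consequences.

1. Consider a solver that starts from the constant function $-W$ and builds its lower bound by backups. The set of all functions it ever generates is uniformly improvable. On our examples it therefore needs a number of backups exponential in $C$, however it chooses beliefs and prunes.
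2. The worst-case memory of a policy rises from $O(\log(hC))$ bits under the ℓ₁ metric to $\Theta(C)$ bits under exact partitionings and covers. It rises to $\Theta(C\log h)$ bits in the setting of Theorem 3.
3. With a 0-partitioning, $C$ types in $\mathcal R^y(b_0)$ give a controller with $2^C$ nodes if $y$ is admissible. Any positive inadmissibility destroys every bound in terms of $C$. The size in Theorem 2 is then within a factor $O(\log^2h)$, in the exponent, of the full depth-$h$ policy tree.

We close with the scope of the results. They do not contradict the value bound of [14]. In our examples the partitioning is explicit and the cell masses of reachable beliefs are immediate, so both side conditions of that bound hold. Nor do they prevent an agent from tracking its belief exactly and replanning at each step.

Theorem 1 asserts existence and gives no running time. Theorem 3 uses the slack in condition 2 of Definition 1, whereas Theorem 2 does not. Both examples admit a finite $\Gamma^*$, as in [14]. In Theorem 2, rewards end after a bounded time. In Theorem 3, one can truncate the plans at an arbitrarily small cost in $\mu$. We leave open whether the factor $\log h$ is still needed when $\Gamma^*$ must represent $V^*$ exactly.
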